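\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue]{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bits}{\{0,1\}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\Sour}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
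\title{Commitments, Zero Knowledge, and Secure Computation\\
Without Extractable Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Encrypting long messages requires a source of randomness from which almost
uniform bits can be extracted deterministically (Bosley and Dodis, TCC 2007).
Bosley and Dodis asked whether this extends to other privacy primitives, in
particular to secret sharing and to computationally binding commitments.
Aggarwal (2026) showed that it does not extend to two-out-of-two sharing. We
show that it does not extend to commitments, zero knowledge, or general
secure computation either.

We construct a class of sources such that every Boolean function is constant
with probability $1-o(1)$ on some source in the class, and yet the class
supports \emph{every} protocol that is secure with abort against malicious
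parties. Each party holds one independent sample and no other randomness,
and the simulator may draw a sample of its own. The simulation error does not
grow, and honest executions abort with exponentially small probability.
Variants of the class remove this abort for proof systems and, assuming
one-way permutations, for deterministic two-party functionalities.

For computationally binding commitments we prove more. Pedersen's scheme can
be run, with perfect completeness and with perfect hiding against every
receiver, from a class that does not yield two almost uniform bits even to an
extractor that is allowed to abort. In contrast, perfectly binding commitment
to long messages always implies seeded extraction of pseudorandom bits with
abort.
\end{abstract}

\section{Introduction}
Cryptographic protocols are designed for parties who toss fair coins. A party
with an imperfect generator knows only that its output, which we call the
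\emph{key}, follows some distribution in a given \emph{source class}. Dodis,
Ong, Prabhakaran, and Sahai~\cite{DOPS04} showed that a guarantee of high
entropy is too weak for six basic tasks: encryption, secret sharing,
commitment, zero knowledge, non-interactive zero knowledge, and secure
two-party computation. At the other extreme, imperfect randomness is no
obstacle to any of them if the class is \emph{extractable}, meaning that one
function turns every source in it into almost uniform bits. This leaves the
following question.
\begin{quote}
\emph{Which of these tasks can be based on a class that is not extractable?}
\end{quote}

\paragraph{What was known.}
Bosley and Dodis~\cite{BD07} proved that encryption forces extractability
once messages are somewhat longer than the logarithm of the key length. They
also proved a computational analogue for perfectly binding primitives. Their
concluding section asks about the remaining privacy primitives and names two:
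two-out-of-two secret sharing, and computationally binding commitments.

Aggarwal~\cite{Agg26} recently settled the first. He gave a class that
supports perfect sharing of long secrets although every one-bit extractor
has error at least $1/6$ on it. That separation could have been a peculiarity
of a weak primitive. Indeed, it disappears if the scheme must tolerate one
bit of leakage from each share~\cite{ACOR22}.

\subsection{Our results}
We show that the separation extends to general secure computation, so that
encryption is the only one of the six tasks that forces extractability. Here
secret sharing means the two-out-of-two case.

In our model each honest party has a single sample from an unknown source in
the class. The samples are independent of each other and of the inputs. A
corrupted party may behave arbitrarily, so an honest party cannot trust a seed
supplied by anyone else. As in secret sharing, an adversary's view may depend
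on the source. Accordingly, in simulation-based definitions the simulator
receives one fresh sample from the source of each honest party. For an
efficiently samplable source it can draw that sample itself, which gives the
standard notion. Hiding and witness indistinguishability need no such
convention. Details are in \cref{sec:model}.

\begin{theorem}[Main result]\label{thm:main}
For all integers $\lambda,\ell\ge1$ and $q\ge4$ there is a source class
$\Sour$ on keys of $O((\lambda+q)(\lambda+\ell))$ bits with the following
properties.
\begin{enumerate}
\item Every function $h$ from keys to $\bits$ takes a single value with
probability at least $1-4/q$ on some source in $\Sour$.
\item Every such $h$ has error at least $1/60$ on a source in $\Sour$ that is
samplable in uniform polynomial time with $O(\lambda)$ calls to $h$.
\item Let $\Pi$ be a protocol for $N\ge2$ parties with broadcast, each using
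at most $\ell$ uniform coins. After a two-round preamble, $\Pi$ can be run by
parties whose only randomness is one sample each from $\Sour$. An honest
execution aborts in the preamble with probability at most
$N(q+2)2^{1-\lambda}$. Security with abort against any nonempty set of
malicious parties is preserved, with no increase in simulation error. So are
hiding, binding, soundness, witness indistinguishability, and
auxiliary-input zero knowledge.
\end{enumerate}
\end{theorem}

The theorem is unconditional, and item~3 covers perfect, statistical, and
computational security. Take $q=\ell=\lambda$ and stretch the coins with a
pseudorandom generator. Then a single class on $O(\lambda^2)$-bit keys, on
which every one-bit extractor has error $1/2-O(1/\lambda)$, supports
commitments and zero-knowledge proofs for NP if one-way functions exist. It
supports oblivious transfer and general secure computation with abort if
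enhanced trapdoor permutations exist. (The underlying protocols can be found
in~\cite{Gol01,Gol04}.)

\paragraph{Perfect correctness.}
In two important cases honest parties need never abort, if we pass to a
variant of $\Sour$ that still satisfies item~1. Assuming one-way
permutations, this holds for computationally secure two-party computation of
deterministic functionalities (\cref{thm:2pc}). It also holds for perfectly
complete proof systems, including non-interactive ones, with the verifier
left unchanged (\cref{thm:proofs}).

\paragraph{Commitments.}
In \cref{thm:main} a party that does not abort ends up with uniform coins.
One might therefore hope to rescue the principle of Bosley and Dodis by
letting the extractor output a failure symbol $\bot$ and asking only that its
other outputs be equally likely. For computationally binding commitments even
this fails. The next theorem answers their second question.

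\begin{theorem}[Computational binding]\label{thm:ped}
Let $q\ge4$, and let $G$ be a group of prime order $p$ with efficient
operations and unique, efficiently recognizable $\lambda$-bit encodings.
There is a source class $\Sour_G$ on keys of $O(\lambda(\lambda+q))$ bits,
with a distinguished source $P_0$, such that:
\begin{enumerate}
\item one sample from any source in $\Sour_G$ lets a sender make a Pedersen
commitment to any $m\in\Z_p$. The commitment is perfectly complete, perfectly
hiding against every receiver, and binding if discrete logarithms in $G$ are
hard;
\item every function from keys to $\bits$ takes a single value with
probability at least $1-4/q$ on some source in $\Sour_G$;
\item if a function $\Ext$ from keys to $\bits^2\cup\{\bot\}$ avoids $\bot$
with probability $\gamma$ on $P_0$, then it has error at least $\gamma^2/384$
on some source in $\Sour_G$. That source is samplable by a polynomial-size
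circuit with $\Ext$-gates, given uniform bits and uniform elements of $\Z_p$.
\end{enumerate}
\end{theorem}

The receiver here is Pedersen's, and its coins matter only for binding. With
$q=\lambda=O(\log p)$ and $d$-bit keys, messages have $\Omega(\sqrt d)$ bits,
well inside the range in which encryption forces extraction.

For perfectly binding commitments the rescued principle is true:
\cref{thm:converse} adapts the argument of~\cite{BD07} to obtain seeded
extraction with abort. Commitments to long messages thus fall into three
distinct levels. In the table, extraction refers to many pseudorandom bits,
and the negative entries assume one-way permutations (second row) or hard
discrete logarithms (third row).
\begin{center}
\begin{tabular}{llcc}
\toprule
Binding & Completeness error & Implies extraction & Implies extraction with abort\\
\midrule
perfect & zero & yes~\cite{BD07} & yes\\
perfect & negligible & no (\cref{thm:main}) & yes (\cref{thm:converse})\\
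computational & zero & no (\cref{thm:ped}) & no (\cref{thm:ped})\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical overview}
\paragraph{From dummy shares to holes.}
In the two-out-of-$n$ scheme of~\cite{Agg26}, a key may give one party a
dummy share. Conditioned on not getting the dummy, a party gets a uniform
pad. We abstract this as follows. A key is a word with $n$ positions, a few
of which are \emph{holes}. A source is \emph{balanced} if at each position
the symbol is uniform conditioned on not being a hole. Different positions
may be correlated arbitrarily.

Now let the \emph{other party} choose the position. We abort at a hole, and
otherwise use the symbol as our random tape. However the position is chosen,
we never run the protocol on a biased tape, and the decision to abort does
not depend on our input. An honest partner rarely hits a hole.

It is tempting to extract by taking the first symbol that is not a hole, but
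this is biased. The source that outputs $(\bot,0)$ with probability $1/2$,
and $(0,1)$ and $(1,1)$ with probability $1/4$ each, is balanced. Its first
available symbol is $0$ with probability $3/4$.

\paragraph{Exponentially many positions.}
The classes of~\cite{Agg26} are not enough for our purpose. Their optimal
extraction error is exactly $1/(4n-2)$, so they become extractable just when
holes become rare. We need short keys, exponentially many positions, few
holes, and an error that does not decay with $n$. We obtain them by using
words that are constant on a small number of intervals.

Suppose a function takes both values with probability at least $\eta$ on
every balanced source. Linear programming duality gives two additive
functions of the word, at least one of which is at least $\eta$ on each key.
Only a few positions can lower these functions much, and we put holes there.
On the other positions we start from the uniform fractional word, where both
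functions vanish. We round it by repeatedly halving intervals, leaving at
most two intervals fractional each time. The result is a word with
$O(\log n+q)$ intervals on which both functions are at most $4/q$.

\paragraph{Exchanging symbols.}
To find a bad source efficiently, we draw four words, redistribute their
symbols within each position, and output one of the four at random. This
preserves all one-position marginals, even if the redistribution is chosen by
querying the extractor. Binary search finds a position to which the extractor
is sensitive. Two different such positions always give a redistribution that
changes the count of outputs, and a hole at the first position forces the
second to be different.

\paragraph{Trapdoors instead of aborts.}
A key has few holes, so it can store a trapdoor for each. In Pedersen's
scheme the position is the receiver's group element $y$. A key that contains
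$\log_gy$ lets the sender produce the same commitment for every message,
which hides the message without any randomness. That fixed commitment can
also be made to equal the one an ordinary key produces for a chosen message.
This overlap is what defeats extractors that abort.

\subsection{Related work}
Separations for one-bit messages were given in~\cite{DS02,DPP06}. Distributed
computation from independent weak sources was studied in~\cite{GSV05}. Kalai,
Li, and Rao~\cite{KLR09} obtain secure computation from general sources of
linear min-entropy, under strong assumptions, provided that at least two
parties are honest. The difficult case for us is that of a single honest
party, where general entropy sources are ruled out by~\cite{DOPS04}. Like the
classes of~\cite{Agg26}, ours are designed for the separation and are not
meant to model a physical device.

Extractors that may fail go back to von Neumann~\cite{vN51}. Dodis and
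Yao~\cite{DY15} derive a weak one-bit extractor of this kind from several
privacy primitives; item~3 of \cref{thm:ped} concerns two bits. Deterministic
provers cannot be auxiliary-input zero knowledge outside BPP~\cite{GO94},
although under strong assumptions they can be if the auxiliary input is
bounded in advance~\cite{BC20}. We impose no such bound.

Our rounding follows the method of Beck and Fiala~\cite{BF81}, combined with
interval halving as in the necklace-splitting algorithm of Alon and
Graur~\cite{AG21}. Accepting a trapdoor in place of the normal protocol is an
idea of Feige and Shamir~\cite{FS89}. Here it is an honest party, rather than
a simulator, that uses the trapdoor.

\paragraph{Organization.}
After the definitions in \cref{sec:model}, we prove \cref{thm:main} in
\cref{sec:construction} and remove the abort in \cref{sec:perfect}.
\Cref{sec:ped,sec:converse} treat computationally and perfectly binding
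commitments.

\section{Definitions}\label{sec:model}
We write $\TV$ for statistical distance, $H_\infty$ for min-entropy, and $U_b$
for a uniform $b$-bit string. Logarithms without a subscript are binary. A
\emph{source} is a distribution on a finite set $\K$ of keys, each encoded as
a bit string.

\begin{definition}[Extraction error]\label{def:ext}
For a random variable $V$ in $\Sigma\cup\{\bot\}$, let $V^\circ$ be $\bot$ if
$V=\bot$, and a fresh uniform element of $\Sigma$ otherwise. The \emph{error}
of $\Ext:\K\to\Sigma\cup\{\bot\}$ on a source $P$ is
$\TV(\Ext(K),\Ext(K)^\circ)$, where $K\sim P$.
\end{definition}
If $\Ext$ never outputs $\bot$, this is the usual distance from uniform.

\begin{definition}[Protocols from a source class]\label{def:prot}
In a protocol \emph{for $\Sour$}, each honest party is deterministic given its
input and one sample from a source in $\Sour$. The sources may differ between
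parties and are unknown to them. The samples are mutually independent and
independent of all inputs and auxiliary inputs. Each security property must
hold for every choice of the sources. A simulator has uniform coins and one
fresh sample from each honest party's source, and does not otherwise depend on
the sources.
\end{definition}

In all other respects we use the standard stand-alone
definitions~\cite{Gol01,Gol04}. Adversaries are static, malicious, and
non-uniform, and they have uniform coins and auxiliary input. In
\emph{security with abort}, the ideal-model adversary may make the honest
parties output $\bot$. The \emph{simulation error} is the advantage in
distinguishing the real and ideal executions, maximized over inputs and
auxiliary inputs. A verifier or receiver that aborts is regarded as
rejecting.

\paragraph{Words.}
A \emph{word} is a function on a finite ordered set of \emph{positions}. A
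\emph{run} is a maximal interval of positions on which the word is constant,
and a \emph{hole} is a position with value $\bot$. We encode a word by listing
the first position and the symbol of each run. The symbol at a given position
can then be found in time polynomial in the length of the encoding.

\section{The construction}\label{sec:construction}
Fix $\lambda\ge1$ and $q\ge4$. Let $I\subseteq\bits^\lambda$ be nonempty and
ordered lexicographically, and let $\Sigma$ be a finite alphabet. Define
\[
 \W(I,\Sigma)=\bigl\{k:I\to\Sigma\cup\{\bot\}\ :\
 k\text{ has at most $q+2$ holes and at most $2\lambda+2q+1$ runs}\bigr\}.
\]
A random word $k\in\W(I,\Sigma)$ is \emph{balanced} if, for each $i\in I$, the
probability $\Pr[k(i)=\sigma]$ is the same for all $\sigma\in\Sigma$. For
example, a constant word with a uniform symbol is balanced.

The key set of \cref{thm:main} is
\[
 \K=\bits^\lambda\times\W(\bits^\lambda,\bits^\ell).
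\]
We call the first component of a key $(\nu,k)$ its \emph{nonce}. The class
$\Sour$ consists of all sources for which $H_\infty(\nu)\ge\lambda-1$ and $k$
is balanced conditioned on each value of $\nu$.

Given $\Pi$, the protocol $\Pi'$ is as follows. Party $i$ holds the key
$(\nu_i,k_i)$, indices are taken modulo $N$, and a malformed message in the
first two steps is replaced by a default one.
\begin{enumerate}
\item Party $i$ broadcasts $\nu_i$.
\item Party $i$ computes $r_i=k_i(\nu_{i+1})$. It broadcasts \textsf{stop} if
$r_i=\bot$, and \textsf{pass} otherwise.
\item If anyone said \textsf{stop}, all parties abort. Otherwise they run
$\Pi$ with random tapes $r_1,\dots,r_N$.
\end{enumerate}
The first two steps form the \emph{preamble}.

\subsection{Correctness and privacy}
\begin{lemma}[Correctness]\label{lem:correct}
If all parties are honest, the preamble aborts with probability at most
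$N(q+2)2^{1-\lambda}$.
\end{lemma}
\begin{proof}
The word $k_i$ has at most $q+2$ holes. The nonce $\nu_{i+1}$ is independent
of it and takes each value with probability at most $2^{1-\lambda}$.
\end{proof}

\begin{lemma}[Privacy]\label{lem:private}
Fix any adversary. Its state after the preamble is distributed independently
of the honest inputs. Conditioned on that state and on any preamble
transcript without \textsf{stop}, the honest tapes are independent and
uniform. Consequently $\Pi'$ inherits from $\Pi$ the security properties in
item~3 of \cref{thm:main}.
\end{lemma}
\begin{proof}
The preamble does not use the honest inputs. Condition on the adversary's
coins and on the honest nonces. This fixes all nonces, even if the adversary
speaks last. The honest words are still independent and balanced, and each is
now read at a fixed position. The second round reveals only which of these
positions are holes. If none is, the symbols read are independent and
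uniform.

To simulate $\Pi'$, run the preamble with the adversary, using the
simulator's samples as the honest keys. The resulting state has exactly its
real distribution. If someone said \textsf{stop}, abort the ideal execution
and output what the adversary outputs. Otherwise apply the simulator of $\Pi$
to the adversary that resumes from this state, given as auxiliary input. The
distinguishing advantage is at most an average, over states, of advantages
against $\Pi$. The same simulator proves zero knowledge.

Likewise, conditioned on a preamble without \textsf{stop}, an attack on
hiding, witness indistinguishability, binding, or soundness is an attack on
$\Pi$ with uniform honest coins and with the state as advice. An aborted
preamble reveals nothing about the inputs and is never accepted.
\end{proof}

\subsection{Non-extractability}
\begin{lemma}[Every bit is almost constant]\label{lem:const}
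For every $h:\W(I,\Sigma)\to\bits$ there are a balanced random word $k$ and a
value $c\in\bits$ with $\Pr[h(k)=c]\ge1-4/q$.
\end{lemma}
\begin{proof}
Let $1-\eta$ be the maximum of $\Pr[h(k)=c]$ over $c$ and over balanced $k$.
We show that $\eta\le4/q$.

\emph{Duality.} Call a function \emph{additive} if it has the form
$w(k)=\sum_{i\in I}f_i(k(i))$, where $f_i(\bot)=0$ and
$\sum_{\sigma\in\Sigma}f_i(\sigma)=0$ for all $i$. A random word is balanced
exactly when every additive function has mean zero. By linear programming
duality, for each $c\in\bits$ there is an additive function
$w_c(k)=\sum_if_{c,i}(k(i))$ such that
$\ind[h(k)=c]\le1-\eta+w_c(k)$ for all $k\in\W(I,\Sigma)$. Hence every such
word satisfies
\begin{equation}\label{eq:dual}
 \min\{w_0(k),w_1(k)\}\ge-1,\qquad \max\{w_0(k),w_1(k)\}\ge\eta .
\end{equation}

\emph{Few positions are heavy.} Let
$\mu_{c,i}=-\min_{\sigma\in\Sigma}f_{c,i}(\sigma)\ge0$. Fix $c$ and a set $D$
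of at most $q$ positions. Consider the word that has a minimizer of $f_{c,i}$
at each $i\in D$, and one common uniform symbol everywhere else. It has at
most $2q+1$ runs, and the mean of $w_c$ on it is $-\sum_{i\in D}\mu_{c,i}$.
By~\eqref{eq:dual}, $\sum_{i\in D}\mu_{c,i}\le1$. Now let $D$ consist of the
$\min\{q,|I|\}$ positions with the largest values of $\mu_{0,i}+\mu_{1,i}$,
and put $J=I\setminus D$. Then
\begin{equation}\label{eq:light}
 \mu_{c,i}\le2/q\qquad\text{for all }i\in J\text{ and }c\in\bits .
\end{equation}
If $J$ is empty, the word consisting of holes gives $\eta\le0$
in~\eqref{eq:dual}. So assume that $J$ is nonempty.

\emph{Rounding.} A \emph{fractional word} is a partition of the ordered set
$J$ into intervals $B$, each carrying a distribution $\pi_B$ on $\Sigma$. Its
\emph{value} is
\[
 \sum_B\sum_{i\in B}\Ex_{\sigma\sim\pi_B}
 \bigl(f_{0,i}(\sigma),f_{1,i}(\sigma)\bigr)\in\R^2 .
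\]
An interval is \emph{mixed} if $\pi_B$ is not a point mass. Start with the
single interval $J$ and the uniform distribution, which has value $(0,0)$. We
repeat the following step $\lambda$ times, keeping the value $(0,0)$ and at
most two mixed intervals.

Cut each mixed interval with more than one position into two parts whose
sizes differ by at most one. Both parts inherit its distribution. There are
now $s\le4$ mixed intervals. Keep all other intervals fixed, and consider the
choices of distributions on these $s$ that give value $(0,0)$. They form a
nonempty polytope defined by nonnegativity and $s+2$ linear equations. Move
to a vertex. It has at most $s+2$ nonzero coordinates, and each interval
accounts for at least one. So at most two intervals remain mixed.

Since $|J|\le2^\lambda$, each mixed interval at the end is a single position.
There are at most $2\lambda+1$ intervals. Let $k$ have holes on $D$ and at the
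mixed positions, and let it take the chosen symbol on every other interval.
It has at most $q+2$ holes. Each position of $D$ adds at most two runs, so
$k\in\W(I,\Sigma)$.

By~\eqref{eq:light}, each mixed position contributed at least $-2/q$ to each
coordinate of the value, and as a hole it contributes zero. Thus
$w_0(k),w_1(k)\le4/q$, and~\eqref{eq:dual} gives $\eta\le4/q$.
\end{proof}

\subsection{Efficiently samplable sources}\label{sec:samplable}
A \emph{rearrangement} of four words is obtained by permuting the four symbols
at each position, with a separate permutation for each position. We use the
following observation.
\begin{itemize}
\item[(M)] Take four jointly distributed words, rearrange them in any way that
may depend on the words, and output one of the four results uniformly at
random. At each position, the distribution of the output symbol is the average
of the four original distributions at that position.
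\end{itemize}

A subset $A$ of a real vector space is a \emph{Sidon set} if every solution of
$\xi_1+\xi_2=\xi_3+\xi_4$ in $A$ has $\xi_1\in\{\xi_3,\xi_4\}$. The set
$\bits\subseteq\R$ is an example. Let $u$ map words into a Sidon set. In our
applications all the words formed below lie in the domain of $u$.

Say that a pair of words $(x,x')$ is \emph{split} if $u(x)\ne u(x')$. Consider
the hybrids that agree with $x'$ on an initial segment and with $x$ afterwards.
For a split pair, binary search finds a position $j$, the \emph{pivot}, with
the following property. If $X$ agrees with $x'$ before $j$ and with $x$ from
$j$ on, then replacing the symbol of $X$ at $j$ by $x'(j)$ changes the value
of $u$. In particular $x(j)\ne x'(j)$. Let $X'$ be the complementary hybrid,
which agrees with $x$ before $j$ and with $x'$ from $j$ on.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $(x,x')$ and $(z,z')$ be split pairs with distinct pivots $j$ and $j'$,
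and with hybrids $X,X'$ and $Z,Z'$. Consider the $24^2$ rearrangements
obtained from $(X,X',Z,Z')$ by permuting the symbols at $j$ and at $j'$. The
sum of $u$ over the four words is not the same for all of them.
\end{lemma}
Each of these is also a rearrangement of $(x,x',z,z')$.
\begin{proof}
Suppose the sum is always the same. Then whenever two words in one of these
rearrangements exchange their symbols at $j$, or at $j'$, their values change
by opposite amounts.

Write $W[s,v]$ for the word $W$ with $s$ placed at $j$ and $v$ placed at $j'$.
Three of the four entries at $j$ are $s_0=x(j)$, $s_1=x'(j)$, and $s_*=Z(j)$.
Three of the four entries at $j'$ are $v_0=z(j')$, $v_1=z'(j')$, and
$v_*=X(j')$. By the definition of a pivot,
\[
 \alpha=u(X[s_1,v_*])-u(X[s_0,v_*])\ne0,\qquad
 \beta=u(Z[s_*,v_1])-u(Z[s_*,v_0])\ne0 .
\]
For $e\in\bits$, an exchange at $j$ between $X[s_0,v_*]$ and $Z[s_1,v_e]$ gives
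\[
 u(Z[s_1,v_e])-u(Z[s_0,v_e])=\alpha .
\]
For $s\in\{s_*,s_1\}$, an exchange at $j'$ between $X[s_0,v_1]$ and $Z[s,v_0]$
gives
\[
 u(Z[s,v_1])-u(Z[s,v_0])=u(X[s_0,v_1])-u(X[s_0,v_0]).
\]
The left side equals $\beta$ for $s=s_*$, and hence also for $s=s_1$. So, with
$\xi=u(Z[s_0,v_0])$, all of $\xi$, $\xi+\alpha$, $\xi+\beta$, and
$\xi+\alpha+\beta$ are values of $u$. This contradicts the Sidon property.
\end{proof}

\begin{lemma}[Samplable sources]\label{lem:samplable}
There are six polynomial-time oracle algorithms, each making $O(\lambda)$
calls, such that for every $h:\K\to\bits$ all six sample sources in $\Sour$,
and $h$ has error at least $1/60$ on one of them.
\end{lemma}
\begin{proof}
Write $[a]$ for the constant word with symbol $a$, and $[a]_j$ for that word
with a hole at $j$. Draw $\nu$ and $a_1,\dots,a_4$ uniformly and
independently, and let $u=h(\nu,\cdot)$. If $([a_1],[a_2])$ is split, let $j$
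be its pivot; otherwise let $j=0^\lambda$. Consider the four words
\[
 [a_1],\quad[a_2],\quad[a_3]_j,\quad[a_4]_j .
\]
Each is balanced conditioned on $\nu$, because $(\nu,j)$ is independent of
$a_3$ and $a_4$. The last two words agree at $j$. So if both pairs are split,
their pivots differ and Lemma~\ref{lem:exchange} applies. All words involved
have at most five runs and at most one hole.

When both pairs are split, the first algorithm picks, among the rearrangements
in that lemma, one with the largest sum, and the second picks one with the
smallest. Otherwise both keep the four words. Each outputs $\nu$ and a
uniformly chosen one of its four words. By~(M), both sources are in $\Sour$.
Let $\varepsilon$ be the largest error of $h$ on these two sources and the
four defined below. Then
\begin{equation}\label{eq:gap}
 \tfrac14\Pr[\text{both pairs are split}]\le2\varepsilon .
\end{equation}

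Put $\omega=(\nu,j)$ and $\theta(\omega)=\Pr_a[h(\nu,[a]_j)=1]$. The third
algorithm draws $\omega$ and outputs $(\nu,[a]_j)$ for a fresh $a$. On its
output, $h=1$ with probability $\Ex\theta$. The fourth draws two independent
copies $\omega_1,\omega_2$ and evaluates $h$ on a key generated in this way
from $\omega_1$. It keeps $\omega_1$ if the answer is $1$ and $\omega_2$
otherwise, and outputs a key generated from the kept copy with a fresh $a$.
Each nonce has probability at most $2^{1-\lambda}$, so this source is in
$\Sour$. On it, $h=1$ with probability
\[
 \Ex[\theta^2]+(1-\Ex\theta)\,\Ex\theta=\Ex\theta+\Var\theta .
\]
Hence $\Var\theta\le2\varepsilon$ and
$\Ex[(\theta-\frac12)^2]\le\Delta:=2\varepsilon+\varepsilon^2$. The fifth and
sixth algorithms do the same without the hole. They give the same bound for
$\theta_0(\nu)=\Pr_a[h(\nu,[a])=1]$.

The first pair is therefore split with probability
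$\frac12-2\Ex[(\theta_0-\frac12)^2]\ge\frac12-2\Delta$. Given $\nu,a_1,a_2$,
the second is split with probability $\frac12-2(\theta(\omega)-\frac12)^2$. So
both are split with probability at least $\frac14-3\Delta$. With~\eqref{eq:gap}
this gives $14\varepsilon+3\varepsilon^2\ge\frac14$, and thus
$\varepsilon>1/60$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
The key length follows from the encoding of words. For item~1, apply
Lemma~\ref{lem:const} to $h(\nu,\cdot)$ for every $\nu$. This gives a value
$c_\nu$ and a balanced random word $k_\nu$. At least half of the nonces have
the same value $c_\nu$. Choose $\nu$ uniformly among them and output
$(\nu,k_\nu)$. Item~2 is Lemma~\ref{lem:samplable}, and item~3 follows from
Lemmas~\ref{lem:correct} and~\ref{lem:private}.
\end{proof}

\section{Perfect correctness}\label{sec:perfect}
We now append to each key a trapdoor for each of its holes. The appended data
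are a function of the key, so item~1 of \cref{thm:main} continues to hold.
They may be hard to compute, and we do not claim item~2 for these classes. In
this section $\ell$ and $q$ are polynomial in $\lambda$.

\subsection{Two-party computation}
\begin{theorem}\label{thm:2pc}
Assume that one-way permutations exist. There is a source class on keys of
polynomial length that satisfies item~1 of \cref{thm:main} and has the
following property. If a deterministic two-party functionality has a perfectly
correct protocol $\Pi$ that is computationally secure with abort and uses at
most $\ell$ coins per party, then it has a perfectly correct protocol for this
class that is computationally secure with abort.
\end{theorem}
\begin{proof}
Let $F$ be a one-way permutation of $\bits^\lambda$. Take the class $\Sour$,
and append to each key the preimages under $F$ of its holes. Alice and Bob
proceed as follows, aborting on any message that does not fit the description.
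\begin{enumerate}
\item They exchange their nonces $\nu_A$ and $\nu_B$.
\item If $k_A(\nu_B)\ne\bot$, Alice says \textsf{pass}. Otherwise she sends
$F^{-1}(\nu_B)$. In that case Bob checks the preimage and sends his input,
Alice computes both outputs and returns his, and the protocol ends.
\item If Alice passed, step~2 is repeated with the roles reversed.
\item If both passed, they run $\Pi$ with tapes $k_A(\nu_B)$ and $k_B(\nu_A)$.
\end{enumerate}
Every branch gives the correct outputs, whatever the keys are.

Suppose one party is corrupted. By the time it can present a preimage of the
honest nonce, it has seen only that nonce and possibly the word \textsf{pass}.
An inverter for $F$ can supply its challenge as the nonce and always say
\textsf{pass}. Each nonce is at most twice as likely as under the uniform
distribution. So the corrupted party presents a preimage with at most twice
the success probability of this inverter, which is negligible.

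The simulator plays steps~1--3 with its own sample, and gives up if that event
occurs. If its word has a hole at the adversary's nonce, it sends the stored
preimage, forwards the adversary's input to the ideal functionality, and
returns the answer. This reproduces the real execution exactly. If both
parties pass, the honest tape is uniform given the adversary's view, and the
simulator continues as in Lemma~\ref{lem:private}.
\end{proof}

\subsection{Proof systems}
For proofs no extra message is needed. The statement serves as the position,
and a witness for it serves as the trapdoor.

\begin{theorem}\label{thm:proofs}
Let $(\mathsf P,\mathsf V)$ be a perfectly complete proof or argument system
for an NP relation that has true $\lambda$-bit statements. It may be
non-interactive and may use a common reference string. There are a source
class on keys of polynomial length satisfying item~1 of \cref{thm:main}, and an
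efficient prover $\mathsf P'$ using one sample from it, such that
$(\mathsf P',\mathsf V)$ is perfectly complete. For a single proof of any fixed
statement, witness indistinguishability and zero knowledge (in the sense of
Definition~\ref{def:prot}) are preserved with no increase in error.
\end{theorem}
The verifier and the reference string keep their original randomness, so
soundness is unchanged.
\begin{proof}
Let $\mathsf P$ use $\ell$ coins, let $I$ be the set of true $\lambda$-bit
statements, and fix a witness $w_x$ for each $x\in I$. A key is a word
$k\in\W(I,\bits^\ell)$ together with the pairs $(x,w_x)$ for its holes. The
class consists of the sources whose word is balanced, and
Lemma~\ref{lem:const} gives item~1.

On input $(x,w)$, the prover $\mathsf P'$ runs $\mathsf P(x,w)$ with tape
$k(x)$ if $k(x)\ne\bot$. Otherwise it runs $\mathsf P(x,w_x)$ with tape
$0^\ell$. The verifier accepts in both cases. Which case occurs does not depend
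on $w$. In the first case the tape is uniform, and in the second $w$ is not
used. This proves witness indistinguishability.

The simulator inspects its own sample at $x$. If it finds a hole, it has $w_x$
and runs the second case exactly, with an honest reference string if there is
one. Otherwise it calls the original simulator.
\end{proof}

\begin{remark}
A source that often contains $w_x$ gives that witness to anyone who can sample
it, and zero knowledge for $x$ is relative to this fact. For any source, at
most $(q+2)/\varepsilon$ statements are holes with probability at least
$\varepsilon$. For every other statement the original simulator works without
a sample, at an extra error of at most $\varepsilon$.
\end{remark}

\section{Computationally binding commitments}\label{sec:ped}
Let $g$ generate $G$, and identify $G$ with a subset of $\bits^\lambda$. In
Pedersen's scheme~\cite{Ped91} the receiver sends a uniform $y\in G$. The
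sender checks that $y\in G$ and replies with $g^ry^m$. It opens by revealing
$(m,r)$. Openings to two different messages determine $\log_gy$, so the scheme
is binding under the discrete logarithm assumption however the sender chooses
$r$.

\subsection{The construction}
A key is a word
\[
 k:\bits^\lambda\times\Z_p\to\Z_p^2
\]
with at most $2\lambda+3q+3$ runs, the positions being ordered
lexicographically. We call $\{y\}\times\Z_p$ the \emph{block} of $y$. To commit
to $m$ under $y=g^\tau$, the sender reads $(a,t)=k(y,m)$ and uses $r=a-tm$. The
commitment is
\begin{equation}\label{eq:com}
 \Com(y,m,k)=g^{a-tm}y^m=g^{a+(\tau-t)m}.
\end{equation}
The class $\Sour_G$ consists of all sources $K$ such that, for every $y\in G$,
the distribution of $\Com(y,m,K)$ does not depend on $m$. Item~1 of
\cref{thm:ped} follows at once.

The source $P_0$ is the constant word $(a,0)$ with $a$ uniform. It gives the
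ordinary Pedersen commitment. Membership in $\Sour_G$ is a linear condition on
one-position marginals. So the class is convex, and it is closed under the
operation in~(M) whenever the rearranged words are keys.

\subsection{Non-extractability}
\begin{lemma}[Every bit is almost constant]\label{lem:ped-const}
Item~2 of \cref{thm:ped} holds.
\end{lemma}
\begin{proof}
Map each word $k\in\W(G,\Z_p)$ to a key as follows. For $y\in G$, fill the
block of $y$ with $(k(y),0)$ if $k(y)\ne\bot$, and with $(0,\log_gy)$ if $y$ is
a hole. Fill the blocks of strings outside $G$ by extending a neighboring run.
The result has at most $(2\lambda+2q+1)+(q+2)$ runs.

If $k$ is balanced, then by~\eqref{eq:com} the commitment under $y$ is the
identity with probability $\Pr[k(y)=\bot]$, and is uniform otherwise, whatever
$m$ is. So balanced words are mapped to sources in $\Sour_G$. Apply
Lemma~\ref{lem:const} to the composition of this map with the given function.
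\end{proof}

\begin{lemma}[No extraction with abort]\label{lem:ped-abort}
Item~3 of \cref{thm:ped} holds.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be the largest error of $\Ext$ on the sources that appear in
this proof. We may assume that $\gamma>0$ and $\varepsilon\le1/4$. On each of
these sources, every output other than $\bot$ then has probability at most
$1/4+\varepsilon\le1/2$.

Identify $\bits^2$ with $\{0,1,2,3\}$, and define $u(k)\in\Z^3$ by
\[
 u_\sigma(k)=\ind[\Ext(k)=\sigma]-\ind[\Ext(k)=0],\qquad\sigma=1,2,3 .
\]
On each of our sources $|\Ex u_\sigma|\le2\varepsilon$. The five outputs of
$\Ext$ correspond to the zero vector, the three unit vectors, and $-(1,1,1)$.
These form a Sidon set. Indeed, a nontrivial linear relation among the four
nonzero vectors has four coefficients of the same sign, whereas
$\xi_1+\xi_2-\xi_3-\xi_4$ has at most two of either sign.

\emph{The first pair.} Draw $x$ and $x'$ independently from $P_0$. With
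probability $\gamma$ we have $\Ext(x)\ne\bot$, and then $\Ext(x')\ne\Ext(x)$
with probability at least $1/2$. So the pair is split with probability at least
$\gamma/2$. Let $j_0=(y_0,m_0)$ be its most likely pivot. Conditioned on the
pair being split, any other position is the pivot with probability at most
$1/2$.

\emph{The second pair.} Let $\tau=\log_gy_0$ if $y_0\in G$, and $\tau=0$
otherwise. Draw fresh uniform $a,a'\in\Z_p$. Let $z$ be the constant word
$(a,0)$, and let
\[
 z'(y,m)=
 \begin{cases}
  (a,0)&\text{if }(y,m)=j_0,\\
  (a+\tau m_0,\tau)&\text{if }y=y_0\text{ and }m\ne m_0,\\
  (a',0)&\text{if }y\ne y_0 .
 \end{cases}
\]
For each fixed $a$, the distribution of $z'$ is in $\Sour_G$. If $y_0\in G$,
the commitment under $y_0$ is $g^{a+\tau m_0}$ for every message, and under any
other $y$ it is uniform. Since $z\sim P_0$ is determined by $a$, the argument
for the first pair shows that $(z,z')$ is split with probability at least
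$\gamma/2$. Its pivot is never $j_0$, where the two words agree.

\emph{Rearranging.} The pairs are independent. So with probability at least
$\gamma^2/8$ both are split and their pivots differ. In that case
Lemma~\ref{lem:exchange} applies; all words involved have at most nine runs and
are therefore keys. Hence there is a fixed $\sigma\in\{1,2,3\}$ such that, with
probability at least $\gamma^2/24$, two of the rearrangements in that lemma
have sums of $u_\sigma$ differing by at least one.

Define two sources as in~(M). When the lemma applies, one picks a rearrangement
with the largest sum of $u_\sigma$ and the other picks one with the smallest.
Otherwise both keep $(x,x',z,z')$. Both sources are in $\Sour_G$, and their
means of $u_\sigma$ differ by at least $\gamma^2/96$. Therefore
$4\varepsilon\ge\gamma^2/96$.

Each source we used is sampled with $O(\lambda)$ calls to $\Ext$ by a
polynomial-size circuit in which $j_0$, $\tau$, and $\sigma$ or $a$ are
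hard-wired.
\end{proof}
This completes the proof of \cref{thm:ped}.

\section{Perfectly binding commitments}\label{sec:converse}
Consider an efficient commitment scheme for $b$-bit messages, with any number
of rounds. The sender has a $d$-bit key from a class $\mathcal T$, and the
honest receiver has coins $\rho\in\bits^e$. Let $T(m,k,\rho)$ be the transcript
of the commit phase if the receiver accepts it, and $\bot$ otherwise. We assume
the following for all sources $K$ in $\mathcal T$ and all messages $m,m'$.
\begin{itemize}
\item \emph{Completeness error $\kappa$:} $\Pr[T(m,K,U_e)=\bot]\le\kappa$.
\item \emph{Perfect binding:} for all $k$ and $\rho$, if
$T(m,k,\rho)=T(m',k,\rho)\ne\bot$ then $m=m'$.
\item \emph{Hiding:} for every fixed $\rho$, circuits of size $S$ distinguish
$T(m,K,\rho)$ from $T(m',K,\rho)$ with advantage at most $\delta$.
\end{itemize}
The last condition follows from hiding against malicious receivers, who may fix
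their coins. The proof below is that of Bosley and Dodis~\cite{BD07}, with the
seed and the failure symbol carried along.

\begin{theorem}\label{thm:converse}
Let $0<\varepsilon<1$ and
$1\le\ell\le b-2\log(1/\varepsilon)-\log(d+e+b)-6$. Under the assumptions
above, there is a polynomial-size circuit
$\Ext:\bits^d\times\bits^e\to\bits^\ell\cup\{\bot\}$ such that for every source
$K$ in $\mathcal T$:
\begin{enumerate}
\item $\Pr[\Ext(K,U_e)=\bot]\le\kappa$;
\item for every $\rho$, circuits of size $S-s_0$ distinguish $\Ext(K,\rho)$
from $\Ext(K,\rho)^\circ$ with advantage at most $2\delta+\varepsilon$. Here
$s_0$ is a fixed polynomial in $d$, $e$, $b$, and the transcript length.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t$ be the even number in $\{d+e+b+4,\,d+e+b+5\}$, and let $M=2^{b-\ell}$,
so that $M\ge8t/\varepsilon^2$. Draw $f$ from an efficient $t$-wise independent
family of functions from transcripts to $\bits^\ell$, and set $f(\bot)=\bot$.

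Fix $k$, $\rho$, and $\sigma\in\bits^\ell$. By perfect binding, the number $Y$
of messages $m$ with $f(T(m,k,\rho))=\sigma$ is a sum of $t$-wise independent
indicators. Its mean $\mu$ is at most $M$ and does not depend on $\sigma$. For
such a sum and even $t\ge4$, the inequality of Bellare and Rompel~\cite{BR94}
states that $\Pr[|Y-\mu|\ge A]\le8((t\mu+t^2)/A^2)^{t/2}$. For
$A=\varepsilon M$ this is at most $8\cdot2^{-t}$. By a union bound, we can fix
$f$ so that $|Y-\mu|<\varepsilon M$ for all $k$, $\rho$, and $\sigma$. Then for
every $K$ and $\rho$, the variable $V=f(T(U_b,K,\rho))$ satisfies
$\TV(V,V^\circ)\le\varepsilon$.

Define $\Ext(k,\rho)=f(T(0^b,k,\rho))$. Item~1 is completeness. By hiding,
$\Ext(K,\rho)$ and $V$ are indistinguishable with advantage $\delta$. In
particular their probabilities of $\bot$ differ by at most $\delta$, so
$\TV(V^\circ,\Ext(K,\rho)^\circ)\le\delta$. Item~2 follows by the triangle
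inequality.
\end{proof}

\begin{remark}[The three levels]
Suppose one-way permutations exist. An extractor as in \cref{thm:converse},
with $\ell\ge\lambda$ and negligible errors, is then also sufficient for
perfectly binding commitment. The receiver sends $\rho$, and the sender either
aborts or stretches $\Ext(K,\rho)$ into the coins of a non-interactive
perfectly binding commitment. If $\kappa=0$, fixing any $\rho$ gives a seedless
extractor, as in~\cite{BD07}. By \cref{thm:main}, that conclusion fails already
for exponentially small $\kappa$.

The class $\Sour_G$ lies strictly below this middle level. Suppose it supported
a perfectly binding scheme with $b\ge\log(d+e+b)+32$, $\kappa\le1/2$, and
negligible $\delta$. Apply \cref{thm:converse} with $\ell=2$ and
$\varepsilon=2^{-12}$, and fix a seed for which $\bot$ has probability at most
$1/2$ on $P_0$. On five outcomes, computational and statistical distance agree.
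So the error would be at most $2\delta+2^{-12}<1/1536$ on every source,
contradicting item~3 of \cref{thm:ped}.
\end{remark}

\end{document}
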